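# Exact minimax regret coordination of flexible demand populations under persistent price shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimax regret scheduling is well understood for one flexible device facing fixed price intervals, but not for a population whose demand moves the price. This article solves the open-loop population problem for electric vehicles and other devices with polymatroidal constraints. The price is assumed to be a nondecreasing function of aggregate demand plus an error driven by bounded *persistent* shocks, whose effect never recedes within the horizon. With $m$ shocks, a price-based scheme attains the minimal worst-case regret of the system within a factor $1+\varepsilon$ in $O(m\varepsilon^{-2}\log(4/\varepsilon))$ iterations, for any population size. Each iteration solves $m+2$ deterministic scheduling problems. For stepwise price curves, the exact optimum is computable in polynomial time. Persistence is also the boundary of tractability. If the changes of the error are generated by a fixed stable rational filter with time-varying shock bounds, the problem is polynomial when the impulse response keeps its sign and NP-hard otherwise.

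**KEYWORDS**
electric vehicles, flexible demand, minimax regret, correlated uncertainty, supermodularity

## 1 INTRODUCTION

Large populations of electric vehicles (EVs) can be coordinated through price signals. When the relation between demand and price is known, distributed schemes steer the devices to an equilibrium that also minimizes the total generation cost [1,2]. A corresponding theory for uncertain prices is much less developed.

Dong, Angeli, De Paola and Strbac [3] proposed the worst-case regret as a scheduling criterion and gave a convergent algorithm for one device with independent price intervals. Their work raises two questions. The first, which they state as open, concerns convergence and social optimality for a population that affects the price. The second concerns correlation. They note that large hour-to-hour swings are implausible, but the two correlated models they study leave the optimal schedule unchanged.

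Existing results answer neither question. The single-device problem is a randomized minimax regret problem over a 0/1 set, and such problems are polynomial whenever the nominal problem is [4]. This argument does not extend to several devices that share the same prices. Minimax regret linear programming is strongly NP-hard [5,6], and the best general guarantee is the factor 2 of the midpoint scenario [7,8]. Uncertainty sets with bounded differences have been studied in robust optimization [9], and generalized polymatroids give exact models of device populations [10,11]. To our knowledge, no polynomial method with a regret guarantee better than 2 was available for heterogeneous populations, even with exogenous prices.

This article shows that a suitable correlation makes the population problem exactly solvable. For devices with a substitutes property (Assumption 1) and additive persistent price errors (Assumption 2), we obtain:

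- a scheme that approaches the minimal system regret at a rate independent of the population and of the price curves (Theorem 1);
- forward prices at which selfish regret-minimizing devices are socially optimal, for continuous strictly increasing or constant price curves (Theorem 2);
- an exact polynomial algorithm for stepwise price curves (Theorem 3).

Among stable rational filters, every model that is not persistent is NP-hard (Theorem 4). This includes the interval model of [3], already for EVs with contiguous availability windows.

Several tools are classical. The change of variables in Lemma 1 is the one that relates L-convexity to multimodularity [12]. Scenario chains come from the Lovász extension [13] and have been used in robust optimization with supermodular costs [14,15]. The price update is a logarithmic barrier method from online learning [16]. The idea of reading a maximum cut off an optimal regret solution appears in [6]. The contribution here is the solution of the regret problem with these tools and the matching classification.

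Section 2 introduces the model. Section 3 presents the iterative scheme and the equilibrium results, and Section 4 the complexity classification. Examples are given in Section 5, and Section 6 concludes.

## 2 PRELIMINARIES AND SETUP

A function $f$ is *supermodular* if $f(a\vee b)+f(a\wedge b)\ge f(a)+f(b)$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. It is *submodular* if $-f$ is supermodular. We use three standard facts [17]: a concave function of the difference of two coordinates is supermodular, sums preserve supermodularity, and so does maximization over some of the coordinates.

### 2.1 Regret modeling for a population

Let $\mathcal T=\{1,\dots,T\}$. Before the prices are revealed, each device $j=1,\dots,N$ selects a schedule $u_j$ in a nonempty polytope $\mathcal U_j\subset\mathbb R^T$. For an EV with required energy $E_j$, rated power $P_j$ and availability window $\mathcal A_j$,

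$$\mathcal U_j=\Big\{u_j:\ \sum_t u_j(t)=E_j,\ \ 0\le u_j(t)\le P_j\,\mathbb I_{\mathcal A_j}(t)\ \ \forall t\in\mathcal T\Big\}.\tag{1}$$

Write $\mathcal U=\prod_j\mathcal U_j$, and let $x_t=\sum_j u_j(t)$ be the aggregate demand. The utopia cost of device $j$ at prices $\pi$ is $U_j^*(\pi)=\min_{u_j\in\mathcal U_j}\langle\pi,u_j\rangle$.

**Assumption 1.** For every $j$, the function $(\pi_0,\pi)\mapsto U_j^*(\pi-\pi_0\mathbf 1)$ is supermodular on $\mathbb R^{1+T}$.

**Remark 1.** The assumption expresses that time slots are substitutes. It holds for (1), because linear programming duality gives

$$U_j^*(\pi-\pi_0\mathbf 1)=\max_{\lambda\in\mathbb R}\Big[E_j(\lambda-\pi_0)-P_j\sum_{t\in\mathcal A_j}\max\{\lambda-\pi_t,0\}\Big].$$

More generally, it holds for every generalized polymatroid, since the support function of such a set is $\mathrm L^\natural$-convex [18]. This class contains lossless storage and vehicle-to-grid devices with power and state-of-charge limits [10], as well as groups of EVs behind a feeder limit [11].

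The price at time $t$ is

$$\Pi(t)=\Psi_t(x_t)+w_t(\theta),\qquad \theta\in\Theta:=[-1,1]^m.\tag{2}$$

Here $\Psi_t:\mathbb R\to\mathbb R$ is a nondecreasing forecast price curve, and the error $w(\theta)$ is linear in the vector of shocks $\theta$. With $C_t(x)=\int_0^x\Psi_t$, the system cost and its utopia value are

$$J(u,\theta)=\sum_t\big[C_t(x_t)+w_t(\theta)x_t\big],\qquad V(\theta)=\min_{u\in\mathcal U}J(u,\theta).\tag{3}$$

We call the minimization in (3) the *deterministic problem* for $\theta$. If the $\Psi_t$ are continuous, its first-order conditions say that every device minimizes its own bill at the prices (2). Its solutions are then the Wardrop equilibria sought by deterministic schemes such as [2].

The regret, the worst-case regret and its minimum are

$$r(u,\theta)=J(u,\theta)-V(\theta),\qquad R(u)=\max_{\theta\in\Theta}r(u,\theta),\qquad R^*=\min_{u\in\mathcal U}R(u).\tag{4}$$

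The function $r$ is nonnegative, convex in $u$ and convex in $\theta$. In particular, the maximum in (4) is attained at a vertex of $\Theta$. If all $\Psi_t$ are constant, prices are *exogenous* and $J$ is the total bill of the population.

### 2.2 Regrets with persistent uncertainty

We describe the error through its changes, using a matrix $G\in\mathbb R^{T\times m}$:

$$w_t(\theta)-w_{t-1}(\theta)=\sum_{i=1}^m G_{ti}\theta_i,\qquad w_0(\theta)=0.\tag{5}$$

**Assumption 2.** The shocks are persistent, that is, $G_{ti}\ge0$ for all $t$ and $i$.

The basic case is the *random-walk model* $G=\operatorname{diag}(\rho_1,\dots,\rho_T)$. It admits exactly the errors with $|w_t-w_{t-1}|\le\rho_t$. Hour-to-hour swings are then bounded, while the forecast interval widens with the lead time. The forecast itself may have any shape.

**Lemma 1.** *Under Assumptions 1 and 2, $V$ is submodular. Hence $r(u,\cdot)$ is supermodular for every $u\in\mathcal U$.*

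*Proof.* Define $W(w)=\min_{u}[\sum_tC_t(x_t)+\langle w,x\rangle]$ for $w\in\mathbb R^T$, so that $V(\theta)=W(w(\theta))$. Let $C_t^*$ be the convex conjugate of the restriction of $C_t$ to a compact interval containing all feasible $x_t$. By the minimax theorem,

$$\widetilde W(\pi_0,w):=W(w-\pi_0\mathbf 1)=\max_{\pi\in\mathbb R^T}\Big[\sum_jU_j^*(\pi-\pi_0\mathbf 1)-\sum_tC_t^*(\pi_t-w_t)\Big].$$

The bracket is supermodular in $(\pi_0,w,\pi)$, so $\widetilde W$ is supermodular.

Let $\chi_s$ be the indicator vector of $\{s,\dots,T\}$. For $s\le s'$ and $a,b\ge0$, consider the points

$$(0,w)\qquad\text{and}\qquad(-a,\ w-a\mathbf 1+a\chi_s+b\chi_{s'}).$$

Their maximum is $(0,w+b\chi_{s'})$ and their minimum is $(-a,w-a\mathbf 1+a\chi_s)$. Supermodularity of $\widetilde W$ therefore gives

$$W(w)+W(w+p+p')\le W(w+p)+W(w+p')\tag{6}$$

for $p=a\chi_s$, $p'=b\chi_{s'}$ and every $w$. Since (6) is symmetric in $p$ and $p'$, the order of $s$ and $s'$ is irrelevant. By telescoping, first in $p$ and then in $p'$, it extends to all nonnegative combinations of the vectors $\chi_s$.

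Given $\theta,\theta'\in\Theta$, take $w=w(\theta\wedge\theta')$, $p=w(\theta)-w$ and $p'=w(\theta')-w$. As $w(\theta)=\sum_s(G\theta)_s\chi_s$ and $G\ge0$, both $p$ and $p'$ are such combinations. Moreover, $w+p+p'=w(\theta\vee\theta')$. Thus (6) is the submodular inequality for $V$. The last claim follows because $J(u,\cdot)$ is affine. ∎

## 3 ITERATIVE OPTIMIZATION STRATEGY

Algorithm 1 reduces regret minimization to deterministic coordination. The coordinator broadcasts a scenario $z$, and the population schedules itself as if $z$ were certain. The result is tested against $m+1$ extreme scenarios, which determine a correction $q$ to the broadcast. These scenarios, the vector $q$ and the function $\Phi$ are defined in Section 3.1. The coordinator needs only aggregate demand profiles. The deterministic problems are assumed to be solved exactly.

> **Algorithm 1.** Iterative scheme for the worst-case regret of a population
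>
> **1 Initialization:** Choose $\varepsilon\in(0,1]$ and compute $\Phi(0)=V(0)-\frac12[V(\mathbf 1)+V(-\mathbf 1)]$. If $\Phi(0)=0$, return a minimizer of $J(\cdot,0)$. Otherwise set $\eta=\varepsilon/(8\Phi(0))$ and $y^1=0\in\mathbb R^m$.
>
> **2 Iteration procedure:** For $k=1,\dots,n$:
>
> (a) set $z_i^k=y_i^k\big/\big(1+\sqrt{1+(y_i^k)^2}\big)$ for $i=1,\dots,m$;
>
> (b) find a minimizer $u^k$ of $J(\cdot,z^k)$;
>
> (c) evaluate $V$ on the chain of $z^k$, and compute $q^k$ from (8) with $u=u^k$;
>
> (d) set $y^{k+1}=y^k+\eta q^k$.
>
> **3 Final results:** Device $j$ applies $\bar u_j=\frac1n\sum_ku_j^k$.

### 3.1 Scenario chains

For $z\in\Theta$, sort the coordinates as $z_{i_1}\ge\dots\ge z_{i_m}$, and put $z_{i_0}=1$, $z_{i_{m+1}}=-1$. The *chain* of $z$ consists of the vertices $\theta^0,\dots,\theta^m$, where $\theta^l$ equals $+1$ in positions $i_1,\dots,i_l$ and $-1$ elsewhere. The weights $\lambda_l=(z_{i_l}-z_{i_{l+1}})/2$ are nonnegative, sum to one and satisfy $\sum_l\lambda_l\theta^l=z$. Define

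$$\Phi(z)=V(z)-\sum_{l=0}^m\lambda_lV(\theta^l).\tag{7}$$

This function is continuous and does not depend on how ties are broken. It is nonnegative because $V$ is concave.

For a schedule $u$, let $\ell$ be the affine function that agrees with $r(u,\cdot)$ on the chain of $z$. Its gradient $q$ is given by

$$q_{i_l}=\tfrac12\big[r(u,\theta^l)-r(u,\theta^{l-1})\big],\qquad l=1,\dots,m.\tag{8}$$

### 3.2 Optimality of the algorithm

The main result of this subsection is a bound that involves no data other than the number of shocks.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$R^*=\max_{z\in\Theta}\Phi(z).\tag{9}$$

*If $n\ge32\,m\,\varepsilon^{-2}\ln(4/\varepsilon)$, the output $\bar u$ of Algorithm 1 is feasible and satisfies $R(\bar u)\le(1+\varepsilon)R^*$.*

The proof uses two lemmas. The first shows that the $m+1$ scenarios of a chain control all $2^m$ extreme scenarios.

**Lemma 2.** *Under Assumptions 1 and 2, for all $u\in\mathcal U$ and $z\in\Theta$,*

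$$\ell(\theta)\ge r(u,\theta)\quad\forall\theta\in\Theta,\qquad\qquad \ell(z)=r(u,z)+\Phi(z)\le R(u).\tag{10}$$

*Proof.* Any vertex $\theta$ is reached from $\theta^0=-\mathbf 1$ by raising its positive coordinates in the order $i_1,i_2,\dots$. Coordinate $i_l$ is raised at a point that is at most $\theta^{l-1}$. By Lemma 1, this increases $r(u,\cdot)$ by at most $2q_{i_l}$, which is the increase of $\ell$. Thus $\ell\ge r(u,\cdot)$ at the vertices, and by convexity on all of $\Theta$.

Next, $\ell(z)=\sum_l\lambda_lr(u,\theta^l)\le R(u)$. Since $J(u,\cdot)$ is affine, this sum equals $J(u,z)-\sum_l\lambda_lV(\theta^l)=r(u,z)+\Phi(z)$. ∎

**Corollary 1.** *Under Assumptions 1 and 2, if $u$ minimizes $J(\cdot,z)$, then*

$$\sum_i(1-|z_i|)\,|q_i|\le\ell(z)=\Phi(z)\le R^*.\tag{11}$$

*Moreover, $\Phi(0)\le R^*\le2\Phi(0)$.*

*Proof.* Applying (10) to a minimizer of $R$ gives $\Phi\le R^*$. For the given $u$ we have $r(u,z)=0$, so $\ell(z)=\Phi(z)$. The first inequality in (11) states that $\ell\ge0$ at the point of $\Theta$ with coordinates $z_i-(1-|z_i|)\operatorname{sign}q_i$. For $z=0$ it yields $R^*\le R(u)\le\ell(0)+\|q\|_1\le2\Phi(0)$. ∎

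**Lemma 3.** *Let $z^k$ be generated by steps (a) and (d). Suppose that $\eta\sum_i(1-|z_i^k|)|q_i^k|\le\delta\le\frac12$ for all $k$. Then, for all $\theta\in\Theta$ and $\gamma\in(0,1)$,*

$$\eta\sum_{k=1}^n\big\langle q^k,(1-\gamma)\theta-z^k\big\rangle\le m\ln(1/\gamma)+n\delta^2.$$

*Proof.* See Appendix A.

*Proof of Theorem 1.* If $\Phi(0)=0$, the proof of Corollary 1 shows that the returned schedule has zero regret, and both claims follow.

Otherwise, $\bar u$ is feasible by convexity. By Corollary 1, Lemma 3 applies with $\delta=\eta R^*\in[\varepsilon/8,\varepsilon/4]$. Take $\gamma=\varepsilon/4$, and let $\ell_k$ be the affine function of iteration $k$. Since $\ell_k(0)\ge0$, Lemma 2 gives

$$(1-\gamma)\,r(u^k,\theta)\le\ell_k\big((1-\gamma)\theta\big)=\Phi(z^k)+\big\langle q^k,(1-\gamma)\theta-z^k\big\rangle.$$

Average over $k$, use the convexity of $r(\cdot,\theta)$ and Lemma 3, and maximize over $\theta$. This yields

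$$\Big(1-\frac\varepsilon4\Big)R(\bar u)\le\max_k\Phi(z^k)+\Big(\frac{m\ln(4/\varepsilon)}{n\delta}+\delta\Big)R^*\le\max_k\Phi(z^k)+\frac\varepsilon2R^*.\tag{12}$$

As $\Phi\le R^*$ and $(1+\varepsilon/2)/(1-\varepsilon/4)\le1+\varepsilon$, the bound on $R(\bar u)$ follows. Inequality (12) also gives $\max_k\Phi(z^k)\ge(1-\varepsilon)R^*$. Letting $\varepsilon\to0$ proves (9). ∎

**Corollary 2.** *Under Assumptions 1 and 2, let $z^*$ maximize $\Phi$. Every minimizer of $R$ minimizes $J(\cdot,z^*)$. If all $\Psi_t$ are strictly increasing, the converse also holds.*

*Proof.* If $R(u)=R^*$, then (9) and (10) force $r(u,z^*)=0$. If the $C_t$ are strictly convex, all minimizers of $J(\cdot,z^*)$ have the same aggregate demand, and hence the same regret. ∎

### 3.3 Equilibria of regret-minimizing devices

We now let each device minimize its own regret, as in [3], but allow it to hedge. Given *quotes* $z\in\Theta$, one unit of contract $i$ pays $\theta_i-z_i$. In the random-walk model, these are forward contracts on the price spread between consecutive slots.

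Device $j$ takes the broadcast forecast $p_t=\Psi_t(x_t)$ as given. Its regret relative to its best schedule in hindsight is

$$r_j(u_j,\theta)=\langle p+w(\theta),u_j\rangle-U_j^*(p+w(\theta)).$$

It chooses $u_j\in\mathcal U_j$ and a position $b_j\in\mathbb R^m$ to minimize

$$R_j(u_j,b_j)=\max_{\theta\in\Theta}\big[r_j(u_j,\theta)-\langle b_j,\theta-z\rangle\big].\tag{13}$$

A pair $(u,b)$ is an *equilibrium at $z$* if every device minimizes (13) for the forecast generated by $u$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $z^*$ maximize $\Phi$.*

1. *If all $\Psi_t$ are continuous and strictly increasing, the equilibrium schedules at $z^*$ are exactly the minimizers of $R$.*
2. *If prices are exogenous, $u$ minimizes $R$ if and only if it belongs to an equilibrium, at some quotes, with $\sum_jb_j=0$. In such an equilibrium the individual regrets (13) sum to $R^*$.*

In the first case the coordinator is the counterparty of the contracts. In the second the devices trade only with each other.

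*Proof.* Let $\Phi_j$ be the function (7) for device $j$ alone, with exogenous forecast $p$. We claim that

$$\min_{b_j}R_j(u_j,b_j)=r_j(u_j,z)+\Phi_j(z)=:F_j(z).\tag{14}$$

Averaging the bracket in (13) over the chain of $z$ gives the lower bound. By Lemma 2, it is attained when $b_j$ is the gradient (8) for device $j$.

Therefore $u_j$ belongs to an optimal choice exactly when $r_j(u_j,z)=0$, and the optimal value is $\Phi_j(z)$. For continuous $\Psi_t$, the equilibrium schedules at $z$ are thus the minimizers of $J(\cdot,z)$. Corollary 2 proves the first statement.

For exogenous prices, $r=\sum_jr_j$. Also $\Phi=\sum_j\Phi_j$, because all devices use the same chain. In an equilibrium with $\sum_jb_j=0$,

$$R(u)\le\sum_jR_j(u_j,b_j)=\Phi(z)\le R^*,$$

so equality holds throughout.

Conversely, let $R(u)=R^*$. By (14), each $F_j$ is a minimum of affine functions of $z$, and hence concave on $\Theta$. By (9) and (10), $z^*$ maximizes $\sum_jF_j$. The sum rule for supergradients [19, Theorem 23.8] provides vectors $b_j$ with $\sum_jb_j=0$ and

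$$F_j(\theta)\le F_j(z^*)+\langle b_j,\theta-z^*\rangle\qquad\forall\theta\in\Theta.$$

We have $r_j(u_j,\cdot)\le F_j$, and Corollary 2 gives $F_j(z^*)=\Phi_j(z^*)$. Thus $R_j(u_j,b_j)\le\Phi_j(z^*)$, and $(u,b)$ is an equilibrium at $z^*$. ∎

## 4 COMPLEXITY OF THE REGRET PROBLEM

In this section all data are rational and the sets $\mathcal U_j$ are given by linear inequalities. Each $\Psi_t$ has finitely many steps, as in a merit-order curve.

**Theorem 3.** *Under Assumptions 1 and 2, the value $R^*$ and a minimizer of $R$ can be computed exactly in polynomial time.*

*Proof.* Introduce variables $c_t$ bounded below by the linear pieces of $C_t(x_t)$. The problem becomes the linear program of minimizing $\varrho$ over $u\in\mathcal U$, subject to these bounds and

$$\varrho\ge\sum_tc_t+\langle w(\theta),x\rangle-V(\theta)\qquad\forall\theta\in\{-1,1\}^m.\tag{15}$$

Each $V(\theta)$ is the value of a linear program, so it has polynomial size and is computable in polynomial time. A most violated constraint in (15) minimizes $V(\theta)-\langle w(\theta),x\rangle$, which is a submodular set function by Lemma 1. Submodular functions can be minimized in polynomial time from a value oracle. Polynomial separation implies polynomial optimization over a rational polyhedron whose inequalities have polynomial size. Both results are in [20]. ∎

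**Remark 2.** If $\kappa$ columns of $G$ have mixed signs, their shocks can be enumerated in the separation step. This multiplies the running time by $2^\kappa$, so a few factors of arbitrary shape, such as a solar profile, are affordable.

To locate the boundary of tractability, fix a stable rational transfer function with rational coefficients. Let $g_0,g_1,\dots$ be its impulse response, normalized by $g_0=1$. Consider the errors

$$w_t-w_{t-1}=\sum_{i\le t}g_{t-i}\,\rho_i\theta_i,\qquad\theta\in[-1,1]^T,\tag{16}$$

where the bounds $\rho_i\ge0$ are part of the input.

**Theorem 4.** *For every such filter, the minimization of $R$ under Assumption 1 and (16) behaves as follows.*

1. *If $g_i\ge0$ for all $i$, it is solvable in polynomial time.*
2. *If $g_i<0$ for some $i$, finding $u$ with $R(u)\le R^*+\frac1{10}$ is NP-hard. This holds even for exogenous prices, polynomially bounded integer data, and EVs (1) with contiguous windows and integer $E_j/P_j$. In particular, there is no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.*

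*Proof.* The first statement follows from Theorem 3. For the second, see Appendix B.

The independent intervals of [3] correspond to $g=(1,-1,0,\dots)$ and fall in the second case. For autoregressive errors $w_t=aw_{t-1}+\rho_t\theta_t$ we have $g_1=a-1$. The problem is therefore NP-hard for every rational $a$ with $|a|<1$, and polynomial at $a=1$.

## 5 EXAMPLES

The following cases can be solved in closed form.

- **Flat exogenous forecast.** Consider any population of EVs in the random-walk model, and let $X_s=\sum_{t\ge s}x_t$. Up to a constant, $J=\sum_s\rho_s\theta_sX_s$. Each $X_s$ lies between its values $\underline X_s$ for earliest charging and $\overline X_s$ for latest charging. The average of these two schedules has regret at most $\frac12\sum_s\rho_s(\overline X_s-\underline X_s)=\Phi(0)$, so it is optimal.

- **Price feedback.** Let $T=2$, and let a fully flexible population of total energy 1 place $\xi\in[0,1]$ in the second slot. Take $\Psi_1(x)=x/2$, $\Psi_2(x)=(1+x)/2$ and $w=(0,\theta)$. Then $J=\frac14+\frac12\xi^2+\theta\xi$ and $\Phi(z)=\frac14(1-z)-\frac12\min\{z,0\}^2$. The maximizer $z^*=-\frac14$ induces $\xi=\frac14$, with $R^*=\frac9{32}$. The midpoint scenario induces $\xi=0$, with regret $\frac12$.

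- **The role of hedging.** Let the exogenous forecast be $(2,2+d,2)$ with $0<d<1$, and let $w=(0,\theta,2\theta)$. Two EVs with $E_j=P_j=1$ have windows $\{1,2\}$ and $\{2,3\}$. If each minimizes its unhedged regret, each incurs $(1-d^2)/2$ at both $\theta=\pm1$, for a total of $1-d^2$. The optimum is $R^*=\Phi(0)=1-d$, attained when both avoid slot 2. It is an equilibrium at $z=0$ with $b_2=-b_1=(1-d)/2$, and both devices are better off.

## 6 CONCLUSION

For devices with the substitutes property and additive persistent price errors, the minimax regret problem of a price-making population reduces to deterministic coordination. The number of iterations does not depend on the population size, and for stepwise price curves the exact optimum is computable in polynomial time. Among stable rational filters with time-varying shock bounds, no other model is tractable unless $\mathrm P=\mathrm{NP}$.

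These results do not decide whether the unhedged updates of [3] converge under independent intervals. They do show that, in that model, no polynomial-time scheme can always be socially optimal unless $\mathrm P=\mathrm{NP}$. Devices with energy losses and schedules that react to prices in real time are not covered.

## APPENDIX A. PROOF OF LEMMA 3

Let $B(z)=-\ln(1-z^2)$ and $\phi(y)=\max_{|z|<1}[yz-B(z)]$. The maximizer solves $B'(z)=y$, which gives the formula in step (a).

Put $\omega(\xi)=\xi-\ln(1+\xi)\ge0$. For this pair $(y,z)$ and any $v\in\mathbb R$,

$$\phi(y+v)-\phi(y)-vz=\max_{|z'|<1}\Big[v(z'-z)-\omega\Big(\frac{z'-z}{1+z}\Big)-\omega\Big(\frac{z-z'}{1-z}\Big)\Big].$$

Keep one $\omega$ term with denominator $1-|z|$ and drop the other. For one of the two values $a=\pm v(1-|z|)$, and provided $|a|\le\frac12$, the right-hand side is at most

$$\sup_{\xi>-1}[a\xi-\omega(\xi)]=-a-\ln(1-a)\le a^2.$$

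Apply this with $v=\eta q_i^k$, and sum over $i$ and $k$. Since $\phi(0)=0$,

$$\sum_i\phi(y_i^{n+1})\le\eta\sum_k\langle q^k,z^k\rangle+n\delta^2.$$

On the other hand, $B((1-\gamma)\theta_i)\le\ln(1/\gamma)$, so $\phi(y_i^{n+1})\ge(1-\gamma)\theta_iy_i^{n+1}-\ln(1/\gamma)$. Substituting $y^{n+1}=\eta\sum_kq^k$ completes the proof. ∎

## APPENDIX B. PROOF OF THEOREM 4, SECOND STATEMENT

Given a graph with at least one edge, let $\nu$ be the minimum number of edges left uncut by a bipartition. Computing $\nu$ is NP-hard [21].

Attach a sign $\sigma_a\in\{\pm1\}$ to each vertex and a sign $\sigma_e$ to each edge. For each edge $e=ab$, with its endpoints in a fixed order, declare four patterns *forbidden*:

$$(\sigma_a,\sigma_e)=\pm(1,-1),\qquad(\sigma_b,\sigma_e)=\pm(1,1).$$

Let $M$ be the total number of forbidden patterns, and $f(\sigma)$ the number that occur. Then $f(-\sigma)=f(\sigma)$ and $\min f=\nu$.

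Put $h_i=g_0+\dots+g_i$, so that $w_t=\sum_{i\le t}h_{t-i}\rho_i\theta_i$. By stability, $h_i$ converges geometrically to some $c$. Let $k\ge1$ be the first index with $g_k<0$, so that $h_{k-1}\ge1$. Until Section B.4 we work in an idealized model in which $h_i$ is replaced by $c$ for $i\ge L$, where $L>k$ is chosen later.

### B.1 Cells and prices

A *cell* of amplitude $\alpha\in\{0,1,2\}$ consists of consecutive slots numbered $0,\dots,2L+k+1$. Slot 1 is its *signal*, and slots $0$, $L+k$ and $L+k+1$ are its *probes*. Let

$$\mu=\begin{cases}(1,1,-2)&\text{if }c>0,\\(1,-2,1)&\text{if }c<0,\\(1,0,0)&\text{if }c=0.\end{cases}$$

The shock bounds at slots $1$, $L+1$ and $L+k+1$ are $\alpha|\mu_1|$, $\alpha|\mu_2|$ and $\alpha|\mu_3|$. All other bounds are zero. Denote the three values $\rho_i\theta_i$ by $\zeta_1,\zeta_2,\zeta_3$. Earlier cells add the same constant to all slots of the cell, so

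$$w_{L+k}-w_0=c\,\zeta_1+h_{k-1}\zeta_2,\qquad w_{L+k+1}-w_{L+k}=g_k\zeta_2+\zeta_3.\tag{B1}$$

At a vertex of $\Theta$, both differences have maximal absolute value exactly when $\zeta=\pm\alpha\mu$. We then call the cell *regular*. Otherwise, one absolute value falls short of its maximum by at least a constant $d>0$ depending only on $g$.

A regular cell satisfies $c(\zeta_1+\zeta_2+\zeta_3)=0$ and has no effect on later cells. If all cells are regular, the signals therefore have errors $\pm\alpha$, and every combination of signs is possible.

A *block* consists of five cells with amplitudes $2,2,1,2,2$. The horizon contains, in this order:

1. one block for each vertex;
2. one dummy block;
3. a *reserve* cell of amplitude 0;
4. a *switch* cell of amplitude 2;
5. one block for each edge.

Choose a polynomially bounded integer $H\ge3+2\sup_i|h_i|\sum_i\rho_i$, independent of $L$. The forecast $p$ equals 1 at the reserve signal, 2 at the other signals, $H$ at the probes and $2H$ elsewhere. In every scenario, signals are cheaper than probes, and probes are cheaper than the remaining slots. Any two prices differ by at most $3H$.

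A vertex of $\Theta$ is *consistent* if all cells are regular and the signs alternate within each block. The signal prices of a block are then

$$(2+2\sigma,\ 2-2\sigma,\ 2+\sigma,\ 2-2\sigma,\ 2+2\sigma),\tag{B2}$$

where $\sigma$ is the sign of the block. The switch signal costs $2+2\tau$ with $\tau=\pm1$. Signals 1, 2 and signals 4, 5 of a block form two *pairs*, each with prices 0 and 4 in some order.

### B.2 Devices and a reference schedule

We define the devices together with a schedule $u^\circ$, which is used only in the analysis.

A *comparator* of rated power $P$ between slots $t<t'$ has window $\{t,\dots,t'\}$. Its energy is $P$ times one plus the number of signals strictly inside the window. Place comparators of power $P_2$ between consecutive probes of each cell, and comparators of power $P_1$ between consecutive signals of each block.

Under $u^\circ$, a comparator fills its interior signal, if there is one, and splits the remaining energy equally between $t$ and $t'$. This is optimal at the forecast $p$. In every scenario, the regret of the comparator is $\frac P2|w_t-w_{t'}|$.

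Each forbidden pattern, involving a vertex $a$ and an edge $e$, has a *test device* of unit power:

- Its window starts at signal 5 of block $a$ if the pattern has $\sigma_a=1$, and at signal 2 otherwise.
- Its window ends at signal 1 of block $e$ if the pattern has $\sigma_e=1$, and at signal 4 otherwise.
- Its energy is $K+1$, where $K$ is the number of complete pairs in the window. The dummy block ensures $K\ge2$.

In a consistent scenario, the complete pairs provide $K$ slots of price 0. By (B2), a further slot of price 0 exists unless the pattern occurs and $\tau=1$. In that case the next lowest price is 1, available at the reserve. The utopia cost is therefore 1 if the pattern occurs and $\tau=1$, and 0 otherwise.

Let $\varphi=\nu/(4M)\in[0,1]$. Under $u^\circ$, a test device places 1 at the reserve signal, $\varphi$ at the switch signal, and $K-\varphi$ evenly over its $2K$ paired slots. This is optimal at $p$. In a consistent scenario it costs $1+2K+2\varphi\tau$.

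### B.3 Optimal schedules reveal the cut

The regret of any device lies between 0 and $3H$ times its energy. Choose an integer $P_1$ larger than this upper bound summed over the test devices. Then choose an integer $P_2$ such that $P_2d/2$ exceeds the bound summed over the test devices and the comparators of power $P_1$. These numbers can be taken polynomially bounded and independent of $L$.

Under $u^\circ$, an irregular cell lowers the regret of its comparators by at least $P_2d/2$. If all cells are regular, a block that does not alternate lowers the regret of its comparators by at least $P_1$. Hence every worst vertex for $u^\circ$ is consistent. At a consistent vertex,

$$r(u^\circ,\theta)=\text{const}+\frac\nu2\,\tau-\frac{1+\tau}2\,f(\sigma).$$

Let $\sigma^*$ minimize $f$, with either sign for the dummy block. The maximum is attained at all four scenarios $(\sigma,\tau)=(\pm\sigma^*,\pm1)$.

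Let $v$ be the error vector generated by the switch cell alone for $\tau=1$. For any schedule $u$,

$$r(u,\theta)=r(u^\circ,\theta)+\langle p+w(\theta),x-x^\circ\rangle.$$

Average over $\pm\sigma^*$, maximize over $\tau$, and use $\langle p,x-x^\circ\rangle\ge0$. This gives

$$R(u)\ge R(u^\circ)+|\langle v,x-x^\circ\rangle|.\tag{B3}$$

In particular, $R^*=R(u^\circ)$.

The vector $v$ equals 2 at the switch signal and 0 at all other signals. Hence $\langle v,x^\circ\rangle=\beta+2M\varphi=\beta+\nu/2$, where $\beta$ is the contribution of the comparators and can be computed without knowing $\nu$. By (B3), if $R(u)<R^*+\frac14$, then $\nu$ is the integer nearest to $2(\langle v,x\rangle-\beta)$.

### B.4 Return to the original filter

Let $E$ be the total energy of the devices. The prices of the original and idealized models differ by at most

$$\Delta=\sup_{i\ge L}|h_i-c|\sum_i\rho_i.$$

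The worst-case regret of any schedule therefore differs by at most $2E\Delta$. Both $E$ and $\sum_i\rho_i$ are polynomially bounded and independent of $L$. By geometric convergence, a logarithmic $L$ gives $2E\Delta\le\frac1{20}$.

A schedule within $\frac1{10}$ of the optimum in the original model is then within $\frac15<\frac14$ of the optimum in the idealized model, and so determines $\nu$. Finally, $R^*\le3HE+1$ is polynomially bounded, so a fully polynomial approximation scheme would reach this accuracy in polynomial time. ∎
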